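# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR RANDOMIZED QUASI-MONTE CARLO UNDER THE LINDEBERG CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized quasi-Monte Carlo (RQMC) averages independent randomizations of a low-discrepancy rule, and its customary error bars treat the average as normal. Nakayama and Tuffin established a central limit theorem (CLT) for this average when the number of randomizations diverges, each has positive finite variance, and a Lindeberg condition holds. Their argument invokes the Lindeberg CLT for triangular arrays. We give a short, self-contained proof under the same conditions. The smoothed mean distance from a point to the standardized estimator nearly solves a linear differential equation, and the second-derivative test shows that it is close to its normal counterpart. The proof uses no characteristic functions, auxiliary normal variables, or solutions of Stein's equation. An application of Jensen's inequality then shows that the same conditions yield an asymptotically valid confidence interval, with no fourth-moment assumption.

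## 1 INTRODUCTION

Many performance measures of stochastic models can be written as an integral $\mu$ over a unit hypercube. *Monte Carlo* estimates $\mu$ from independent random points, and a *central limit theorem* (CLT) supplies a *confidence interval* (CI). *Quasi-Monte Carlo* uses evenly spread deterministic points, which are often more accurate but give no convenient error estimate (Niederreiter 1992). *Randomized quasi-Monte Carlo* (RQMC) combines the two. It randomizes a set of $m$ such points $r$ times independently and forms a CI from the $r$ resulting estimates; see Owen (2025) for a survey.

The classical CLT does not cover this CI when $m$ grows, because the distribution of each estimate changes with $m$. For fixed $r$, Loh (2003) obtains a normal limit for nested scrambling of digital nets, whereas L'Ecuyer et al. (2010) find non-normal limits for randomly shifted lattices. Nakayama and Tuffin (2021; see also 2024) therefore let both $m$ and $r$ grow. Their main result, Theorem 1 of the 2021 paper, gives a CLT under a Lindeberg or Lyapounov condition. Their Theorem 2 gives an *asymptotically valid CI* (AVCI) under a Lyapounov condition of order four. Both rest on the Lindeberg CLT for triangular arrays (Billingsley 1995, Theorem 27.2), which contains the real difficulty.

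We prove both theorems without citing any CLT or law of large numbers. For the standardized estimator $S$, a smoothed version $u$ of the function $x\mapsto\mathbb E|x-S|$ nearly satisfies
$$u-xu'-u''=0,$$
and the corresponding function $v$ for a standard normal variable satisfies this equation exactly. Where $u-v$ is largest, its first derivative is zero and its second is nonpositive, so the equation bounds $u-v$ itself. A difference quotient then recovers the distribution function of $S$.

Several ingredients are borrowed. The leave-one-out calculation in Lemma 1 is that of Stein (1972); Goldstein (2009) and Ross (2011) use forms of it to prove the Lindeberg CLT. The function $\mathbb E|x-S|$ is, up to sign, the potential used by Chacon and Walsh (1976), and El Karoui and Jiao (2009) apply Stein's method to the closely related call function. Comparison arguments for the heat equation appear in CLT proofs from the Petrovsky–Kolmogorov method (Khinchin 1933) to Addario-Berry et al. (2022). That the Lindeberg condition stabilizes a sum of squares goes back to Raikov (1938). The step we have not seen elsewhere is to finish Stein's calculation by a maximum principle for the potential, which removes the need to solve Stein's equation.

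Section 2 fixes notation and proves one lemma. Section 3 proves the CLT and compares the argument with earlier ones. Section 4 treats the CI, Section 5 applies the results to power-law allocations, and Section 6 concludes.

## 2 NOTATION AND FRAMEWORK

### 2.1 Randomized Quasi-Monte Carlo

Let $\mu=\mathbb E[h(U)]$, where $h:[0,1]^s\to\Re$ is integrable and $U$ is uniform on $[0,1]^s$. Let $(U'_{i,j})_{i\ge1}$, $j=1,2,\ldots$, be *independent and identically distributed* (i.i.d.) randomizations of a low-discrepancy sequence, with each point $U'_{i,j}$ uniform on $[0,1]^s$. For a computation budget $n$, we take $m_n$ points from each of $r_n$ randomizations and set
$$\widehat\mu^{\rm RQ}_{m_n,r_n}=\frac1{r_n}\sum_{j=1}^{r_n}X_{n,j},\qquad\text{where}\qquad X_{n,j}=\frac1{m_n}\sum_{i=1}^{m_n}h(U'_{i,j}).\tag{1}$$
For each $n$, the $X_{n,j}$ are i.i.d. with mean $\mu$, and we denote their variance by $\sigma^2_{m_n}$. We write $\phi$ and $\Phi$ for the density and distribution function of the standard normal $\mathcal N(0,1)$, $\Rightarrow$ for convergence in distribution, and $\mathbf 1(\cdot)$ for an indicator.

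### 2.2 Assumptions and Preliminary Results

**Assumption 1** $r_n\to\infty$ as $n\to\infty$.

**Assumption 2** $0<\sigma^2_{m_n}<\infty$ for all large $n$.

These follow from Assumptions 1.A and 4 of Nakayama and Tuffin (2021) and their standing condition $\mathrm{Var}[h(U)]<\infty$, since $\sigma^2_{m_n}\le\mathrm{Var}[h(U)]$ by convexity. From now on, $n$ is large enough that $0<\sigma_{m_n}<\infty$ and $r_n\ge2$. We drop the index $n$ when it is fixed. Define
$$Y_j=\frac{X_{n,j}-\mu}{\sigma_{m_n}\sqrt{r_n}},\qquad S_n=\sum_{j=1}^{r_n}Y_j=\frac{\widehat\mu^{\rm RQ}_{m_n,r_n}-\mu}{\sigma_{m_n}/\sqrt{r_n}},\tag{2}$$
so the $Y_j$ are i.i.d. with $\mathbb E[Y_1]=0$ and $r\mathbb E[Y_1^2]=1$. A single quantity will control all of our errors:
$$\lambda_n=r_n\,\mathbb E\big[Y_1^2\min(1,|Y_1|)\big]+r_n^{-1/2}.\tag{3}$$

**Lemma 1** Let $f$ be bounded and differentiable, with $|f'(y)-f'(z)|\le K\min(1,|y-z|)$ for all $y,z$. Then
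$$\big|\mathbb E[Sf(S)-f'(S)]\big|\le K\lambda .$$

*Proof.* The sum $T=S-Y_1$ is independent of $Y_1$, so $\mathbb E[Y_1f(T)]=0$ and $r\mathbb E[Y_1^2f'(T)]=\mathbb E[f'(T)]$. By symmetry, $\mathbb E[Sf(S)]=r\mathbb E[Y_1f(T+Y_1)]$. Hence
$$\mathbb E[Sf(S)-f'(S)]=r\,\mathbb E\big[Y_1\{f(T+Y_1)-f(T)-Y_1f'(T)\}\big]+\mathbb E[f'(T)-f'(S)].$$
By the mean value theorem, the expression in braces is at most $K|Y_1|\min(1,|Y_1|)$ in absolute value. The last term is at most $K\mathbb E|Y_1|\le Kr^{-1/2}$ in absolute value. ∎

## 3 CONDITIONS FOR A CENTRAL LIMIT THEOREM

For $t>0$, let $\tau_n^2(t)=\mathbb E\big[(X_{n,1}-\mu)^2\,\mathbf 1(|X_{n,1}-\mu|>t\sigma_{m_n}\sqrt{r_n})\big]$. The following result contains Theorem 1 of Nakayama and Tuffin (2021).

**Theorem 1** Under Assumptions 1 and 2,
$$\sup_{x\in\Re}|P(S_n\le x)-\Phi(x)|\le6\lambda_n^{1/6}.\tag{4}$$
If also the *Lindeberg condition*
$$\frac{\tau_n^2(t)}{\sigma^2_{m_n}}\to0\quad\text{as }n\to\infty,\text{ for every }t>0,\tag{5}$$
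holds, then $\lambda_n\to0$, and therefore
$$\frac{\widehat\mu^{\rm RQ}_{m_n,r_n}-\mu}{\sigma_{m_n}/\sqrt{r_n}}\Rightarrow\mathcal N(0,1)\quad\text{as }n\to\infty.\tag{6}$$
Condition (5) holds whenever, for some $b'>0$, the *Lyapounov condition* does:
$$\frac{\mathbb E\big[|X_{n,1}-\mu|^{2+b'}\big]}{r_n^{b'/2}\sigma_{m_n}^{2+b'}}\to0\quad\text{as }n\to\infty.\tag{7}$$

### 3.1 Proof of Theorem 1

To prove (4), we may suppose that $\lambda\le1$. Put $\varepsilon=\lambda^{1/3}\in(0,1]$, and smooth the absolute value by
$$g(y)=\sqrt{y^2+\varepsilon^2}.$$
Then $g'=y/g$, $g''=\varepsilon^2/g^3$, and $g'''=-3\varepsilon^2y/g^5$. Since $g(y)\ge\max(|y|,\varepsilon)$, we get
$$|g'|\le1,\qquad0<g''\le1/\varepsilon,\qquad|g'''|\le3/\varepsilon^2,\qquad0<g(y)-yg'(y)=\varepsilon^2/g(y)\le\varepsilon.\tag{8}$$

*Step 1: An approximate differential equation.* Let $u(x)=\mathbb E[g(x-S)]$. By (8), we can differentiate twice under the expectation. For fixed $x$, set $f(y)=-g'(x-y)$, so that
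$$u(x)-xu'(x)-u''(x)=\mathbb E\big[g(x-S)-(x-S)g'(x-S)\big]+\mathbb E\big[Sf(S)-f'(S)\big].$$
By (8), the first expectation lies in $[0,\varepsilon]$, and Lemma 1 applies to the second with $K=3/\varepsilon^2$. Thus, for all $x$,
$$|u(x)-xu'(x)-u''(x)|\le\varepsilon+3\lambda/\varepsilon^2=4\varepsilon.\tag{9}$$

*Step 2: The second-derivative test.* Let $v(x)=2\phi(x)+x(2\Phi(x)-1)$. Because $\phi'=-x\phi$, we have $v'=2\Phi-1$ and $v''=2\phi$, so $v-xv'-v''=0$. Hence (9) also holds with $d=u-v$ in place of $u$.

As $x\to\pm\infty$, we have $v(x)-|x|=2\phi(x)-2|x|(1-\Phi(|x|))\to0$. Also, $g(x-S)-|x|$ tends to $\mp S$ and is dominated by $|S|+\varepsilon$, so $u(x)-|x|\to\mp\mathbb E[S]=0$. Thus $d$ vanishes at $\pm\infty$, and $|d|$ attains its maximum at some $x_0$.

Replacing $d$ by $-d$ if necessary, suppose that $d(x_0)\ge0$. Then $x_0$ maximizes $d$, so $d'(x_0)=0$ and $d''(x_0)\le0$. Consequently,
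$$\max_x|d(x)|=d(x_0)\le d(x_0)-x_0d'(x_0)-d''(x_0)\le4\varepsilon .$$
As $|y|\le g(y)\le|y|+\varepsilon$, it follows that
$$\big|\,\mathbb E|x-S|-v(x)\big|\le5\varepsilon\quad\text{for all }x.\tag{10}$$

*Step 3: A difference quotient.* For $\delta>0$, checking the cases $S\le x$ and $S>x$ shows that
$$\frac{|x-S|-|x-\delta-S|}{\delta}\le2\cdot\mathbf 1(S\le x)-1\le\frac{|x+\delta-S|-|x-S|}{\delta}.$$
Take expectations, and use (10) and the monotonicity of $v'=2\Phi-1$, to get
$$\Phi(x-\delta)-5\varepsilon/\delta\le P(S\le x)\le\Phi(x+\delta)+5\varepsilon/\delta .$$
Since $\phi\le1$, the choice $\delta=\sqrt\varepsilon$ proves (4).

For the remaining claims, note that $\tau_n^2(t)/\sigma^2_{m_n}=r_n\mathbb E[Y_1^2\mathbf 1(|Y_1|>t)]$. The inequality $\min(1,|y|)\le t+\mathbf 1(|y|>t)$ gives
$$\lambda_n\le t+\tau_n^2(t)/\sigma_{m_n}^2+r_n^{-1/2}\quad\text{for every }t>0,$$
so (5) implies $\lambda_n\to0$, and then (4) gives (6). Finally, $\mathbf 1(|y|>t)\le|y/t|^{b'}$ shows that $\tau_n^2(t)/\sigma^2_{m_n}$ is at most $t^{-b'}$ times the ratio in (7), so (7) implies (5). ∎

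### 3.2 Comparison with Earlier Proofs

Simplicity is partly a matter of judgment, so we list what the main existing proofs of the Lindeberg CLT must construct or assume.

- The Fourier proof (Billingsley 1995, Theorem 27.2) expands a product of characteristic functions. It then needs Lévy's continuity theorem, which rests on the uniqueness theorem, a tightness estimate, and Helly's selection theorem.
- The replacement proof (Lindeberg 1922; Trotter 1959) is the most elementary earlier one we know, particularly in the form given by Chin (2021). It needs cutoff functions with three bounded derivatives, an auxiliary normal array, and the closure of normal laws under convolution. It telescopes through a chain of hybrid sums, expands to second order for both arrays, and checks the Lindeberg condition for the normal array.
- Proofs by Stein's method (Goldstein 2009; Ross 2011) use a form of Lemma 1. They must also solve $f'(x)-xf(x)=k(x)-\int k\phi$ for a class of test functions $k$ and establish the regularity of the solutions.
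- The proof of Chin (2024) uses quantile couplings, subsequential limits, and the equality case of an inequality for the Wasserstein metric.

The proof above has one leave-one-out identity and two explicit functions, $g$ and $v$. Beyond Lemma 1, its work is done by the second-derivative test and a difference quotient. Apart from elementary facts about $\Phi$, the normal law enters only through $\phi'=-x\phi$.

This comparison concerns complete proofs. If Lévy's theorem is granted at no cost, the remaining Fourier calculation is shorter than ours. Also, the exponent in (4) is not sharp: longer arguments give a bound of order $\lambda_n$ (Feller 1968).

## 4 ASYMPTOTICALLY VALID CONFIDENCE INTERVAL

Let $\widehat\sigma^2_{m_n,r_n}=\sum_{j=1}^{r_n}(X_{n,j}-\widehat\mu^{\rm RQ}_{m_n,r_n})^2/(r_n-1)$. For a confidence level $\gamma\in(0,1)$, let $z_\gamma$ solve $2\Phi(z_\gamma)-1=\gamma$, and define
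$$I^{\rm RQ}_{m_n,r_n,\gamma}=\big[\widehat\mu^{\rm RQ}_{m_n,r_n}\pm z_\gamma\widehat\sigma_{m_n,r_n}/\sqrt{r_n}\big].$$
The ratio in (11) below may be given any value when its denominator is zero.

**Theorem 2** Under Assumptions 1 and 2 and the Lindeberg condition (5),
$$\frac{\widehat\mu^{\rm RQ}_{m_n,r_n}-\mu}{\widehat\sigma_{m_n,r_n}/\sqrt{r_n}}\Rightarrow\mathcal N(0,1)\quad\text{as }n\to\infty,\tag{11}$$
and
$$\lim_{n\to\infty}P\big(\mu\in I^{\rm RQ}_{m_n,r_n,\gamma}\big)=\gamma.\tag{12}$$

Theorem 2 of Nakayama and Tuffin (2021) assumes (7) with $b'=2$. That condition implies (5), so their result is a special case.

*Proof.* Let $Q=\sum_{j=1}^rY_j^2$, so $\mathbb E[Q]=1$. We again leave out one term. The variable $Q-Y_1^2$ is independent of $Y_1$ and has mean at most 1, and $q\mapsto(y^2+q)^{-1/2}$ is convex and decreasing on $[0,\infty)$ for $y\neq0$. With $0/0=0$, symmetry and Jensen's inequality given $Y_1$ yield
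$$\mathbb E\big[\sqrt Q\big]=r\,\mathbb E\bigg[\frac{Y_1^2}{\sqrt Q}\bigg]\ge r\,\mathbb E\bigg[\frac{Y_1^2}{\sqrt{Y_1^2+1}}\bigg]\ge1-\lambda,$$
where the last step uses $(y^2+1)^{-1/2}\ge(1+|y|)^{-1}\ge1-\min(1,|y|)$. Therefore
$$\mathbb E\big[(\sqrt Q-1)^2\big]=2-2\,\mathbb E\big[\sqrt Q\big]\le2\lambda_n\to0 .$$
The ratio $R_n=\widehat\sigma_{m_n,r_n}/\sigma_{m_n}$ satisfies $R_n^2=(r_nQ-S_n^2)/(r_n-1)$. As $\mathbb E[S_n^2]=1$ and $r_n\to\infty$, we conclude that $R_n\to1$ in probability.

The left side of (11) is $S_n/R_n$. For $\delta\in(0,1)$ and $p_n=P(|R_n-1|>\delta)$,
$$P(S_n\le x-\delta|x|)-p_n\le P(S_n/R_n\le x)\le P(S_n\le x+\delta|x|)+p_n .$$
Letting $n\to\infty$ and then $\delta\to0$ gives (11) by (6). When $R_n>0$, the CI contains $\mu$ exactly when $|S_n/R_n|\le z_\gamma$. Since $P(R_n=0)\to0$ and $\Phi$ is continuous, (12) follows. ∎

## 5 ANALYSIS WHEN $(m_n,r_n)=(\lfloor n^c\rfloor,\lfloor n^{1-c}\rfloor)$

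Theorems 1 and 2 have the same hypotheses, so an allocation that secures the CLT through (5) also secures an AVCI. We record this for the three classes of integrands in Corollaries 2–4 of Nakayama and Tuffin (2021). Write $V_{\rm HK}(h)$ for the Hardy-Krause variation of $h$, and $D_m^*$ for the star-discrepancy of the first $m$ points of a randomization. The Koksma-Hlawka inequality states that $|X_{n,1}-\mu|\le V_{\rm HK}(h)D^*_{m_n}$ (Niederreiter 1992, Section 2.2).

**Corollary 1** Let $(m_n,r_n)=(\lfloor n^c\rfloor,\lfloor n^{1-c}\rfloor)$ with $c\in(0,1)$. Suppose that Assumption 2 holds and that $\alpha_*=-\lim_{m\to\infty}\ln\sigma_m/\ln m$ exists in $(1/2,\infty)$. Then (6), (11), and (12) hold in each of the following cases.

(a) $V_{\rm HK}(h)<\infty$, $D_m^*\le w\,m^{-1}(\ln m)^s$ for all $m>1$ with a nonrandom constant $w$, and $c<1/(2\alpha_*-1)$.

(b) $h$ is bounded, and $c<1/(2\alpha_*+1)$.

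(c) $\mathbb E[|h(U)-\mu|^{2+b}]<\infty$ for some $b>0$, and $c<1/(2\alpha_*(1+2/b)+1)$.

*Proof.* We have $\sigma_{m_n}\sqrt{r_n}=n^{(1-c)/2-c\alpha_*+o(1)}$. Thus $|Y_1|$ has the nonrandom bound $n^{c\alpha_*-(1+c)/2+o(1)}$ in case (a), by the Koksma-Hlawka inequality, and $n^{c\alpha_*-(1-c)/2+o(1)}$ in case (b). The restrictions on $c$ make these bounds tend to zero, so for each $t>0$, eventually $\tau_n^2(t)=0$.

In case (c), convexity gives $\mathbb E[|X_{n,1}-\mu|^{2+b}]\le\mathbb E[|h(U)-\mu|^{2+b}]$. The ratio in (7) with $b'=b$ is then at most $n^{c\alpha_*(2+b)-(1-c)b/2+o(1)}$, which tends to zero. Hence (5) holds in all three cases, and Theorems 1 and 2 apply. ∎

For an AVCI in case (a), Corollary 5 of Nakayama and Tuffin (2021) requires $c<1/(4\alpha_*-3)$. When $\alpha_*=3/2$, for example, the permitted range widens from $c<1/3$ to $c<1/2$.

## 6 CONCLUDING REMARKS

For a diverging number of randomizations with positive finite variance, we derived the RQMC CLT and an AVCI from the Lindeberg condition by elementary calculus. Each proof leaves out one randomization and bounds the resulting error by $\lambda_n$. The second-derivative test completes the first, and Jensen's inequality completes the second. Our results do not cover a fixed number of randomizations, for which the limit need not be normal.
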